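# NONCONVEXITY OF RANGES OF SET FUNCTIONS FOR MEASURES WITH PRESCRIBED ATOMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constant factors, how far the Lyapunov convexity theorem with pointwise constraints can fail on a given probability space. For $s$ integrals with normalized densities, the largest distance in the maximum norm between the range and its convex hull has the order of an explicit function of $s$ and the masses of the atoms. For $s\ge4$ this order is reached by the measures of $s$ sets tied by a totally unimodular system. The upper estimate rests on a sharp form of Spencer's discrepancy theorem for vectors of prescribed unequal sizes. We also find, for every probability space, the order of the worst error in the first-order optimality conditions for set functions with normalized derivatives and a given concave modulus of differentiability.

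2020 Mathematics Subject Classification. 28B05, 90C48, 11K38.

**1. Introduction.** This paper concerns two results of Dorosiewicz [5] on optimization over measurable sets. The first says that the measures of $k$ sets tied by pointwise constraints, for instance by a totally unimodular system, fill a convex set when the measure is nonatomic. The second is a multiplier rule which extends those of [4, 17]. In the presence of atoms, [5] retains only the compactness of the range and the multiplier rule on the nonatomic part. We determine how much more is true for a given measure.

Let $a_1\ge a_2\ge\cdots$ be the masses of the atoms. The classical estimates of nonconvexity use the largest atom (cf. [1, 6]). In the maximum norm of $\mathbb R^s$ the best estimate of this kind has order $a_1\sqrt s$. It follows from Spencer's theorem [19] and its extension to many choices [2]. A direct application of the recent solution of the Komlós problem [7] gives the same order. Sharp orders are also known for balancing a given number of vectors of equal size (see [18]). We show that for arbitrary masses the worst nonconvexity of the range of $s$ integrals with normalized densities has order

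$$N_s(a)=\sum_{j\le \ell}a_j+\max_{\ell\le n\le s}\Big(\ln\frac{es}{n}\sum_{\ell<j\le n}a_j^2\Big)^{1/2},\qquad \ell=\lfloor\ln (es)\rfloor. \tag{1.1}$$

We have not found this result in the literature, even for signed sums of vectors. The upper bound can be smaller, by a factor of order $\sqrt{\ln s}$, than both the usual bound for independent rounding and the sum of Spencer's bounds over groups of comparable masses (Example 3.7). The lower bound holds for every measure, and total unimodularity does not remove it.

Approximate optimality conditions without convexity are known as estimates of the duality gap [3] and as approximate maximum principles [16]. Formula (1.1) leads to the exact order of the worst error of the multiplier rule on each individual space. For $s$ constraints, normalized derivatives, and a concave modulus of differentiability $\omega$, this order is

$$E(\mu,s,\omega)=\inf_{q=1,2,\dots}\big\{\omega(1/q)+N_s(a^{(q)})\big\},\qquad a^{(q)}_j=a_{(j-1)q+1}+\dots+a_{jq}. \tag{1.2}$$

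Four sections follow. Section 2 fixes the notation and lists the known results that we use. Section 3 proves the main result, Theorem 3.5. Section 4 introduces a derivative which, unlike that of [5], is linear on the atoms too. Section 5 proves the assertion about (1.2). We do not try to optimize the absolute constants.

**2. Set functions on spaces with atoms.** Let $(X,M,\mu)$ be a probability space. We list its atoms as disjoint sets $A_1,A_2,\dots$ with masses $a_1\ge a_2\ge\cdots$, completing a finite list with empty sets. The nonatomic part is $X_0=X-\bigcup_jA_j$. The symbol $\|\cdot\|$ denotes the maximum norm, and $\asymp$ means equality up to positive absolute constant factors.

Let $v$ be a measurable map from $X$ to the nonempty subsets of $\{0,1\}^k$. For $S=(S_1,\dots,S_k)\in M^k$ write $\chi_S=(\chi_{S_1},\dots,\chi_{S_k})$, and put

$$\Sigma(v)=\{S\in M^k:\chi_S(x)\in v(x)\text{ for almost all }x\}. \tag{2.1}$$

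Gluing elements of $\Sigma(v)$ along a countable measurable partition of $X$ gives again an element of $\Sigma(v)$.

**Definition 2.1.** An integrable function $f:X\to\mathbb R^k$ is *normalized* if, for almost all $x$, we have $|f(x)\cdot(y-y')|\le1$ for all $y,y'\in v(x)$. The *range* of $f_1,\dots,f_s$ and its *nonconvexity* are

$$W=\Big\{\Big(\int_Xf_i\cdot\chi_S\,d\mu\Big)_{i=1}^s:S\in\Sigma(v)\Big\},\qquad \delta(W)=\sup_{x\in\operatorname{conv}W}\ \inf_{w\in W}\|x-w\|. \tag{2.2}$$

**Example 2.2.** Suppose that $U\in M^m$ and that the system $Cy=\chi_U(x)$ has a solution in $\{0,1\}^k$ for each $x$. Let $v(x)$ be the set of these solutions, let $s=k$, and let $f_i$ be the $i$th unit vector. These functions are normalized, and we obtain the set of [5, Lemma 3.1]:

$$W=\{(\mu(S_1),\dots,\mu(S_k)):S\in M^k,\ C\chi_S=\chi_U\}. \tag{2.3}$$

A *profile* is a nonincreasing sequence $b=(b_1,b_2,\dots)$ of nonnegative numbers. We define $N_s(b)$ by (1.1), and put

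$$L(n)=\ln\frac{es}n,\qquad Q_s(b)=\max_{1\le n\le s}\Big(L(n)\sum_{j\le n}b_j^2\Big)^{1/2}. \tag{2.4}$$

Both $N_s$ and $Q_s$ are positively homogeneous and nondecreasing in each $b_j$. Moreover,

$$b_1\le N_s(b)\le3\sqrt s\,b_1,\qquad N_{s'}(b)\le10N_s(b)\quad\text{for }s\le s'\le8s. \tag{2.5}$$

The first assertion follows from $1\le\ell\le2\sqrt s$ and $nL(n)\le s$. For the second, passing from $s$ to $s'$ multiplies $\ell$, and each $L(n)$ with $n\le s$, by at most 4. For $s<n\le s'$ we have $\ln(es'/n)\le4$ and $\sum_{j\le n}b_j^2\le8\sum_{j\le s}b_j^2\le8N_s(b)^2$. Thus $N_{s'}(b)\le(4+\sqrt{32})N_s(b)$.

We use three known theorems.

- *Lyapunov theorem* (see [8]). The range of a finite measure with values in $\mathbb R^n$ is compact, and it is convex if the measure is nonatomic. In particular, for integrable $g:X_0\to\mathbb R^n$ and $t\in[0,1]$, some measurable $\Omega\subset X_0$ satisfies $\int_\Omega g\,d\mu=t\int_{X_0}g\,d\mu$.
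- *Shapley–Folkman lemma* (see [20]). If $V_1,\dots,V_m\subset\mathbb R^s$, then every point of $\sum_j\operatorname{conv}V_j$ is a sum of points $x_j\in\operatorname{conv}V_j$ such that $x_j\in V_j$ for all but at most $s$ indices.
- *Net theorem for half-spaces* (see [13, Chapter 10]). There is an absolute constant $K_0$ with the following property. For every probability measure on a finite subset of $\mathbb R^n$ and every $\eta\in(0,1/2]$, some set of at most $K_0n\eta^{-2}$ points of this subset meets every closed half-space of measure at least $\eta$.

**3. Nonconvexity of the range.** We begin with a partial rounding lemma. Its proof uses the random walk of Lovett and Meka [12], with steps orthogonal to the current point as in [9]. The additional idea is to treat the vectors in groups, from the largest to the smallest, while keeping one threshold for the accumulated error. The errors of the groups then add as variances do, and the later groups have enough variables to hold fixed all the rows which have reached the threshold.

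**Lemma 3.1.** *Suppose that $b$ is a profile, $m\le s$, and $u_1,\dots,u_m\in\mathbb R^s$ satisfy $\|u_j\|\le b_j$. For every $x\in[-1,1]^m$ there exists $x'\in[-1,1]^m$ such that*

(1) *$\|\sum_j(x_j'-x_j)u_j\|\le90\,Q_s(b)$;*

(2) *for every $n\le m$, at most $n/4$ indices $j\le n$ satisfy $|x'_j|<1$.*

**Proof.** The case $b=0$ is trivial, so we may assume that $Q_s(b)=1$. Then $nb_n^2\le1$ for $n\le s$.

**Step 1.** We define a random walk $z$ starting at $x$. Put $\gamma=1/s$ and $y=\sum_j(z_j-x_j)u_j$. Call an index $j$ *free* if $|z_j|<1-\gamma$, and a row $i\in\{1,\dots,s\}$ *frozen* if $|y_i|\ge24$.

The walk has one stage for each $n=32,64,128,\dots$ with $n\le m$, in this order. Stage $n$ consists of $n/\gamma^2$ steps and changes only the coordinates in

$$D_n=\{j:n\le j<2n,\ j\le m\}. \tag{3.1}$$

A step is idle if $D_n$ contains at most $n/8$ free indices, or if more than $n/32$ rows are frozen. Otherwise, consider the vectors $h\in\mathbb R^m$ supported on the free indices of $D_n$ and satisfying

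$$h\cdot z=0,\qquad\Big(\sum_jh_ju_j\Big)_i=0\quad\text{for every frozen row }i. \tag{3.2}$$

They form a space of dimension $\nu\ge n/8-n/32-1\ge n/16$. Choose an orthonormal basis $e_1,\dots,e_\nu$ of this space and independent uniform signs $\epsilon_1,\dots,\epsilon_\nu$. Replace $z$ by $z+\gamma h$, where $h=\nu^{-1/2}\sum_t\epsilon_te_t$.

Since $\|h\|_2=1$, the walk stays in the cube. Each step which is not idle increases $\sum_{j\in D_n}z_j^2$ by exactly $\gamma^2$. The vector $g$ formed by the $i$th coordinates of the $u_j$, $j\in D_n$, satisfies $\|g\|_2^2\le nb_n^2\le1$. Hence a step changes $y_i$ by at most 1. A frozen row never changes again, so $\|y\|\le25$ throughout.

**Step 2.** We estimate the number of frozen rows. Conditionally on the past, the increment of $y_i$ in a step of stage $n$ which is not idle satisfies, for every real $\theta$,

$$\mathbb E\exp(\theta\gamma\,g\cdot h)=\prod_{t=1}^\nu\cosh\frac{\theta\gamma\,g\cdot e_t}{\sqrt\nu}\le\exp\frac{\theta^2\gamma^2\|g\|_2^2}{2\nu}\le\exp(8\theta^2\gamma^2b_n^2). \tag{3.3}$$

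The last bound also holds for idle steps. Because $nb_n^2\le2\sum_{n/2<j\le n}b_j^2$, multiplying over all steps up to the end of stage $n$ gives

$$\mathbb E\exp(\theta y_i)\le\exp\Big(16\theta^2\sum_{j\le n}b_j^2\Big)\le\exp\frac{16\theta^2}{L(n)}. \tag{3.4}$$

Taking $\theta=\pm3L(n)/4$, we see that row $i$ is frozen at that time with probability at most $2e^{-9L(n)}$. By Markov's inequality, more than $n/32$ rows are frozen at the end of stage $n$ with probability at most

$$\frac{32}n\cdot2s\Big(\frac n{es}\Big)^9\le64e^{-9}\,\frac ns. \tag{3.5}$$

The sum over the stages is at most $128e^{-9}<1$. Fix an outcome in which none of these events occurs.

**Step 3.** For this outcome, $D_n$ has at most $n/8$ free indices at the end of stage $n$. Indeed, an idle step can occur only for this reason. If no step is idle, then $\sum_{j\in D_n}z_j^2\ge n$ at the end, and no index of $D_n$ is free.

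Put $x_j'=1$ for $j\le31$. For $j\ge32$, put $x'_j=z_j$ if $j$ is free, and let $x_j'$ be the nearest sign otherwise. The total error is at most $25+62+m\gamma\le90$. The number of free indices $j$ with $32\le j\le n$ is at most $\sum_{2^r\le n}2^r/8\le n/4$. This completes the proof. □

**Lemma 3.2.** *Let $b$ be a profile and let $u_1,\dots,u_m\in\mathbb R^s$ satisfy $\|u_j\|\le b_j$, where $m$ is arbitrary. There exist signs $\epsilon_j$ such that $\|\sum_j\epsilon_ju_j\|\le450\,Q_s(b)$.*

**Proof.** Start at a vertex of the polytope $\{x\in[-1,1]^m:\sum_jx_ju_j=0\}$. At most $s$ of its coordinates lie in $(-1,1)$. The corresponding vectors, kept in their original order, are still bounded by $b$. Apply Lemma 3.1 to them.

The vectors whose coefficients remain in $(-1,1)$ are now bounded by the profile $b'$, where $b_j'=b_{4j}$ for $4j\le s$ and $b_j'=0$ otherwise. For $4n\le s$,

$$L(n)\sum_{j\le n}b_{4j}^2\le\frac{1+\ln4}4\,L(4n)\sum_{j\le4n}b_j^2\le\frac{16}{25}Q_s(b)^2. \tag{3.6}$$

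Larger $n$ do not increase the maximum defining $Q_s(b')$, so $Q_s(b')\le\frac45Q_s(b)$. Repeat the procedure until all coefficients are signs. The errors add up to at most $90\sum_{t\ge0}(4/5)^tQ_s(b)=450\,Q_s(b)$. □

We pass from signs to arbitrary choices by the halving argument of [11], in a form similar to that of [18].

**Lemma 3.3.** *Let $b$ be a profile and let $V_1,\dots,V_m\subset\mathbb R^s$ be nonempty finite sets with $\operatorname{diam}V_j\le b_j$. For every $x\in\sum_j\operatorname{conv}V_j$ there exists $w\in\sum_jV_j$ such that*

$$\|x-w\|\le1100\,N_s(b). \tag{3.7}$$

**Proof.** Write $x=\sum_jx_j$ as in the Shapley–Folkman lemma, and remove the indices with $x_j\in V_j$. We may thus assume that $m\le s$. For $j\le\ell$ replace $x_j$ by any point of $V_j$. This costs at most $N_s(b)$.

The remaining diameters are bounded by the profile $b'=(b_{\ell+1},\dots,b_s,0,\dots)$. We claim that

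$$Q_s(b')\le\sqrt2\,N_s(b). \tag{3.8}$$

If $n<\ell$, then $L(n)\le2\ell$, and $L(n)\sum_{j\le n}(b_j')^2\le2\ell^2b_\ell^2\le2N_s(b)^2$. If $\ell\le n\le s$, put $n'=\min(n+\ell,s)\le2n$. Then $L(n)\le2L(n')$ and $\sum_{j\le n}(b_j')^2=\sum_{\ell<j\le n'}b_j^2$. This proves (3.8).

The distance to a finite set is continuous. Hence we may assume that each remaining $x_j$ is the average of a list of points of $V_j$, and that the common length of the lists is a power of 2.

Suppose that this length is $2r$. Divide each list into $r$ pairs $(p,p')$ and keep one point of each pair. The sum of the averages changes by $(2r)^{-1}\sum\pm(p-p')$, where the signs are at our disposal. The differences $p-p'$ are bounded by the profile which repeats each term of $b'$ exactly $r$ times. The value of $Q_s$ on that profile is at most $\sqrt r\,Q_s(b')$. By Lemma 3.2, the change can be made at most $225\,r^{-1/2}Q_s(b')$ in norm.

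Continue until each list has one point. The total change is at most $225(1-2^{-1/2})^{-1}Q_s(b')\le770\,Q_s(b')$. Since $1+770\sqrt2<1100$, inequality (3.7) follows. □

The next lemma supplies all our lower bounds. It is a variant of known estimates for random sign polytopes [10]. The division into classes comes from Montgomery-Smith [15]; see [14] for a related argument with half-spaces.

**Lemma 3.4.** *There is an absolute constant $c_0>0$ with the following property. For every $s\ge1$ and every profile $b$, there exist $n\ge1$ and a nonempty set $\Xi\subset\{-1,1\}^n$ with at most $\max(s,2)$ elements such that*

$$\max_{\xi\in\Xi}\xi\cdot z\ge c_0\,t\,N_s(b) \tag{3.9}$$

*whenever $t\ge0$, $z\in\mathbb R^n$, and $|z_j|\ge tb_j$ for all $j\le n$.*

**Proof.** We obtain each of the two terms of (1.1) up to a constant factor, and use the construction for the larger term.

For the first term, take $n=\lfloor\log_2\max(s,2)\rfloor$ and $\Xi=\{-1,1\}^n$. Since $\ell\le3n$, the maximum in (3.9) is at least $t\sum_{j\le n}b_j\ge\frac t3\sum_{j\le\ell}b_j$. By (2.5), this proves the whole lemma when $s$ is below any fixed absolute constant.

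For the second term, let the maximum in (1.1) be attained at $n_0$, and put $\sigma^2=\sum_{\ell<j\le n_0}b_j^2$. Define

$$K=\lceil400K_0\rceil,\qquad p=\lceil L(n_0)/10\rceil,\qquad m=\lceil n_0/(Kp)\rceil,\qquad n=pm. \tag{3.10}$$

We have $p\le\ell$, so the monotonicity of $b$ gives

$$\sigma^2\le p\sum_{i\le Km}b_{ip}^2\le pK\sum_{i\le m}b_{ip}^2. \tag{3.11}$$

Divide $\{1,\dots,n\}$ into its $p$ residue classes modulo $p$. If $|z_j|\ge tb_j$ for all $j$, the restriction $z_I$ of $z$ to any class $I$ satisfies $\|z_I\|_2^2\ge t^2\sum_{i\le m}b_{ip}^2\ge t^2\sigma^2/(pK)$.

Let $\xi$ be uniform on $\{-1,1\}^n$. The variable $Y=\sum_{j\in I}\xi_jz_j$ is symmetric, and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality shows that $Y\ge\|z_I\|_2/2$ with probability at least $3/32>1/11$. The classes are independent, so

$$\mathbb P\Big(\xi\cdot z\ge\frac{t\sigma}2\sqrt{\frac pK}\Big)\ge11^{-p}. \tag{3.12}$$

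The net theorem gives one set $\Xi$ which meets all the half-spaces in (3.12); the case $z=0$ is trivial. Since $121^p\le121e^{L(n_0)/2}\le200\sqrt{s/n_0}$, we have

$$|\Xi|\le K_0\Big(\frac{n_0}K+p\Big)121^p\le\frac s2+200K_0\,\ell\sqrt s. \tag{3.13}$$

This is at most $s$ once $s$ exceeds an absolute constant. As $p\ge L(n_0)/10$, the proof is complete. □

We can now state the main result.

**Theorem 3.5.** *Let $\mu$ be any probability measure, and let $a$ be the profile of the masses of its atoms.*

(1) *For all $s,k\ge1$, every $v$, and all normalized $f_1,\dots,f_s$, the range (2.2) satisfies*

$$\delta(W)\le1100\,N_s(a). \tag{3.14}$$

(2) *For every $s\ge1$ there exist measurable $f_1,\dots,f_s:X\to\{-1,0,1\}$ such that, with $k=1$ and $v\equiv\{0,1\}$,*

$$\delta(W)\ge\frac{c_0}2N_s(a). \tag{3.15}$$

(3) *For every $k\ge4$ there exist a totally unimodular matrix $C$ with $k$ columns, depending only on $k$, and sets $U$ as in Example 2.2, such that the set (2.3) satisfies*

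$$\delta(W)\ge\frac{c_0}{40}N_k(a). \tag{3.16}$$

**Proof.** (1) Let $W_0$ and $V_j$ be defined as $W$, but with the integrals taken over $X_0$ and $A_j$, respectively. Each $V_j$ is finite and has diameter at most $a_j$. The set $W_0$ is convex. Indeed, for $S,S'\in\Sigma(v)$ we apply the Lyapunov theorem to $(f_i\cdot(\chi_S-\chi_{S'}))_i$, and glue $S$ on $\Omega$ with $S'$ elsewhere.

Every $x\in\operatorname{conv}W$ can therefore be written as $x_0+\sum_{j\ge1}x_j$, with $x_0\in W_0$ and $x_j\in\operatorname{conv}V_j$. Apply Lemma 3.3 to the first $m$ atoms, and make any admissible choice on the others. This gives a point of $W$ within $1100N_s(a)+\sum_{j>m}a_j$ of $x$. Let $m\to\infty$.

(2) We may assume that $c_0\le1$. For $s=1$ take $f_1=\chi_{A_1}$. For $s\ge2$ apply Lemma 3.4 to $a$, and list $\Xi$ as $\xi_1,\dots,\xi_s$, with repetitions if necessary. Put $f_i=\sum_{j\le n}\xi_{ij}\chi_{A_j}$. The point $x=(\frac12\int_Xf_i\,d\mu)_i$ lies in $\operatorname{conv}W$. For every $S\in M$ we have $\int_Sf_i\,d\mu-x_i=\xi_i\cdot z$, where $z_j=\pm a_j/2$. Thus (3.9) gives (3.15).

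(3) Put $s=\lfloor k/4\rfloor$ and take the functions $f_i$ from part (2). Consider the following system in $4s$ variables:

$$\begin{aligned}y_i+z_i-y_{i+1}-z_{i+1}&=0&&(i<s),\\ y_i+y_i'&=\chi_{\{f_i=1\}}(x)&&(i\le s),\\ z_i+z_i'&=\chi_{\{f_i=-1\}}(x)&&(i\le s).\end{aligned} \tag{3.17}$$

In the first group of equations, each column has at most one entry $1$, at most one entry $-1$, and no other nonzero entries. This matrix is totally unimodular. The full matrix is obtained by adjoining unit rows and then unit columns, so it is totally unimodular too. Adjoining $k-4s$ zero columns gives $C$.

At any $x$, either all $f_i(x)$ vanish or none does. In the first case zero is the only binary solution of (3.17). In the second case there are exactly two binary solutions. They correspond to the common value $t\in\{0,1\}$ of the sums $y_i+z_i$, and they satisfy $y_i-z_i=tf_i(x)$.

Consequently, the linear map with coordinates $y_i-z_i$ sends the set (2.3) onto the range from part (2). This map has norm 2, so $\delta(W)\ge c_0N_s(a)/4$. Since $k\le8s$, inequality (2.5) completes the proof. □

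The same lemmas give the sharp form of Spencer's theorem for unequal sizes.

**Corollary 3.6.** *For all $s,m\ge1$ and every profile $b=(b_1,\dots,b_m,0,\dots)$,*

$$\max_{u_j\in\mathbb R^s,\ \|u_j\|\le b_j}\ \ \min_{\epsilon\in\{-1,1\}^m}\Big\|\sum_{j=1}^m\epsilon_ju_j\Big\|\asymp N_s(b). \tag{3.18}$$

**Proof.** For the upper bound use Lemma 3.3 with $V_j=\{u_j,-u_j\}$ and $x=0$. For the lower bound with $s\ge2$ use Lemma 3.4, taking $u_j=b_j(\xi_{ij})_{i\le s}$ for $j\le n$ and $u_j=0$ otherwise. For $s=1$ take $u_1=b_1$ and all other $u_j=0$. □

**Example 3.7.** Let $b_j=j^{-1/2}/\ln(e^2s/j)$ for $j\le s$, and $b_j=0$ for $j>s$. This is a profile, and for $n\le s$,

$$\sum_{j\le n}b_j^2\le\int_0^n\frac{dt}{t\ln^2(e^2s/t)}=\frac1{\ln(e^2s/n)}. \tag{3.19}$$

Thus $Q_s(b)\le1$, and (3.18) is bounded independently of $s$ by Lemma 3.2. The usual estimate for independent signs has order $\|b\|_2\sqrt{\ln(es)}\asymp\sqrt{\ln(es)}$. Adding Spencer's estimates for the groups $2^r\le j<2^{r+1}$ gives $\sum_{2^r\le s}L(2^r)^{-1/2}\asymp\sqrt{\ln(es)}$ as well.

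**4. Differentiability in the presence of atoms.** In [5, Definition 4.1] the increment of a set function on the atoms is arbitrary. To state a multiplier rule on the whole space, we linearize this increment too. We use the distance

$$d(S,T)=\mu\{x:\chi_S(x)\ne\chi_T(x)\}. \tag{4.1}$$

The metric $\rho$ of [5] satisfies $d\le\rho\le kd$; the choice of $d$ makes our constants independent of $k$. A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,1]\to[0,\infty)$ with $\omega(0)=0$.

**Definition 4.1.** A set function $F$ is *$\omega$-differentiable* at $S^*\in\Sigma(v)$, with derivative $f$, if $f$ is normalized and, for all $S\in\Sigma(v)$,

$$\Big|F(S)-F(S^*)-\int_Xf\cdot(\chi_S-\chi_{S^*})\,d\mu\Big|\le d(S,S^*)\,\omega(d(S,S^*)). \tag{4.2}$$

Inequality (4.2) need not determine $f$ on an atom. We therefore regard the derivative as part of the data.

**Example 4.2.** Call $F$ *affine* if $F(S)=c+\int_Xf\cdot\chi_S\,d\mu$, where $f$ is normalized. Such a function is $\omega$-differentiable everywhere, with derivative $f$. If $v\equiv\{0,1\}^k$, then

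$$F(S)+\mu(S_1)\,\omega(\mu(S_1)) \tag{4.3}$$

is $\omega$-differentiable at $(\emptyset,\dots,\emptyset)$ with the same derivative, which is the one given by the chain rule. Our lower bounds use only these functions and these derivatives.

**5. Error of the optimality conditions.** Let $s\ge1$, and let $S^*$ be an optimal solution of

$$F_0(S)\longrightarrow\min,\qquad F_i(S)\le0\quad(i=1,\dots,s),\qquad S\in\Sigma(v). \tag{5.1}$$

Suppose that each $F_i$ is $\omega$-differentiable at $S^*$, with derivative $f_i$. Put

$$G_0(S)=\int_Xf_0\cdot(\chi_S-\chi_{S^*})\,d\mu,\qquad G_i(S)=F_i(S^*)+\int_Xf_i\cdot(\chi_S-\chi_{S^*})\,d\mu\quad(i\ge1). \tag{5.2}$$

The *error* $\varepsilon^*$ is the least $\varepsilon\ge0$ for which there exist nonnegative $\lambda_0,\dots,\lambda_s$, with sum 1, such that

$$\sum_{i=0}^s\lambda_iG_i(S)\ge-\varepsilon\quad\text{for all }S\in\Sigma(v). \tag{5.3}$$

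The least value exists because the simplex of multipliers is compact. Taking $S=S^*$ gives $\sum_{i\ge1}\lambda_i|F_i(S^*)|\le\varepsilon$. Thus $\varepsilon^*=0$ is exactly the multiplier rule with complementary slackness of [5, Theorem 5.1(1)].

**Theorem 5.1.** *There are absolute constants $c_1,c_2>0$ such that the following assertions hold for every probability measure $\mu$, every $s\ge1$, and every modulus $\omega$.*

(1) *If $S^*$ is optimal for (5.1) and all $F_i$ are $\omega$-differentiable at $S^*$, then*

$$\varepsilon^*\le c_2\,E(\mu,s,\omega). \tag{5.4}$$

(2) *There exist a problem (5.1) with $k=2$ and $v\equiv\{0,1\}^2$, and an optimal solution $S^*$, such that*

$$\varepsilon^*\ge c_1\,E(\mu,s,\omega). \tag{5.5}$$

*The objective is affine or has the form (4.3), and the derivatives are those of Example 4.2. The constraints are affine and satisfy the Slater condition $F_i(\emptyset,X)\le-1/4$.*

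**Proof.** Step 1 proves the first part, and the remaining steps prove the second.

**Step 1.** Fix $q\ge1$, and put $b=a^{(q)}$ and $\varepsilon=\omega(1/q)+22002\,N_s(b)$. We show that the convex hull of the vectors $G(S)=(G_0(S),\dots,G_s(S))$, $S\in\Sigma(v)$, does not meet $(-\infty,-\varepsilon)^{s+1}$. The separation theorem then gives (5.3), and the infimum over $q$ gives (5.4).

Suppose that a convex combination $g=\sum_t\theta_tG(S^t)$ has all coordinates smaller than $-\varepsilon$. For $B\in M$ define

$$J_B(S)=\Big(\int_Bf_i\cdot(\chi_S-\chi_{S^*})\,d\mu\Big)_{i=0}^s,\qquad \bar J_B=\sum_t\theta_tJ_B(S^t). \tag{5.6}$$

Both vectors have norm at most $\mu(B)$. As in the proof of Theorem 3.5(1), some $S'\in\Sigma(v)$ satisfies $J_{X_0}(S')=\bar J_{X_0}$. The Lyapunov theorem gives $\Omega\subset X_0$ with $\mu(\Omega)=\mu(X_0)/q$ and $J_\Omega(S')=\bar J_{X_0}/q$.

We leave the first $q$ atoms unchanged, and change at most one atom in each later group of $q$. For $j\ge1$ put

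$$V_j=\{J_{A_l}(S):S\in\Sigma(v),\ jq<l\le(j+1)q\},\qquad x_j=\frac1q\sum_{jq<l\le(j+1)q}\bar J_{A_l}. \tag{5.7}$$

The set $V_j$ is finite and $x_j\in\operatorname{conv}V_j$. Each atom in (5.7) has mass at most $b_j/q$, so $\operatorname{diam}V_j\le2b_j/q$.

Choose $m$ with $\sum_{l>(m+1)q}a_l\le b_1$. Lemma 3.3 in dimension $s+1$, together with (2.5), gives $w_j\in V_j$ such that

$$\Big\|\sum_{j\le m}(w_j-x_j)\Big\|\le\frac{22000}qN_s(b). \tag{5.8}$$

Each $w_j$ is realized by an admissible choice on one atom. Let $S$ make these choices, agree with $S'$ on $\Omega$, and agree with $S^*$ elsewhere. The first $q$ atoms and the omitted tail contribute at most $2b_1/q$ to $\bar J_X/q$. Therefore

$$\Big\|J_X(S)-\frac1q\bar J_X\Big\|\le\frac{22002}qN_s(b),\qquad d(S,S^*)\le\frac1q\Big(\mu(X_0)+\sum_jb_j\Big)=\frac1q. \tag{5.9}$$

By (4.2),

$$F_0(S)\le F_0(S^*)+\frac{g_0+\varepsilon}q<F_0(S^*),\qquad F_i(S)\le\Big(1-\frac1q\Big)F_i(S^*)+\frac{g_i+\varepsilon}q<0\quad(i\ge1). \tag{5.10}$$

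This is impossible, since $S^*$ is optimal.

**Step 2.** We describe the common form of the examples. Let $H_0,\dots,H_s$ be affine functions of one set, whose values and densities are bounded by $1/8$ in absolute value. For a function $\phi$ on $[0,1]$, put

$$\begin{aligned}F_0(S)&=H_0(S_1)+\tfrac12\mu(S_2)+\phi(\mu(S_1)),\\ F_i(S)&=H_i(S_1)-H_0(S_1)-\tfrac12\mu(S_2)\qquad(i=1,\dots,s).\end{aligned} \tag{5.11}$$

The constraints have normalized densities, and $F_i(\emptyset,X)\le-1/4$. Every feasible $S$ satisfies

$$F_0(S)\ge\max_{0\le i\le s}H_i(S_1)+\phi(\mu(S_1)). \tag{5.12}$$

When we apply Lemma 3.4, we list $\Xi$ as $\xi_0,\dots,\xi_s$, with repetitions if necessary. Taking $z_j=b_j$ in that lemma shows that $c_0N_s(b)\le1$ whenever $\sum_jb_j\le1$.

**Step 3.** We construct a problem with $\varepsilon^*\ge c_0N_s(a)/32$. Apply Lemma 3.4 to $a$, and put

$$\phi=0,\qquad H_i(T)=\frac18\sum_{j\le n}\xi_{ij}\Big(\mu(T\cap A_j)-\frac{a_j}2\Big),\qquad\kappa=\frac{c_0}{16}N_s(a). \tag{5.13}$$

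An optimal solution $S^*$ exists, because the $H_i$ take finitely many values and the range of $\mu$ is compact. By (3.9) and (5.12), $F_0(S^*)\ge\kappa$.

Choose $S_1,S_2\in\{\emptyset,X\}$ at random, with $\mathbb P(S_1=X)=1/2$ and $\mathbb P(S_2=X)=\kappa$. Then $\mathbb EH_i(S_1)=0$. Here $G_0=F_0-F_0(S^*)$ and $G_i=F_i$ for $i\ge1$, so $\mathbb EG_i(S)\le-\kappa/2$ for all $i$. Averaging (5.3) gives $\varepsilon^*\ge\kappa/2$.

**Step 4.** For any $q\ge1$ we construct a problem with $\varepsilon^*\ge\kappa/2$, where now

$$\kappa=\min\Big\{\frac{c_0}{32}N_s(a^{(q)}),\ \frac14\,\omega(1/q)\Big\}\le\frac1{32}. \tag{5.14}$$

Put $b=a^{(q)}$. Let $R_j$ be the union of those atoms $A_l$, $(j-1)q<l\le jq$, whose masses are at least $b_j/(2q)$. Then $r_j=\mu(R_j)$ lies between $b_j/2$ and $b_j$. Apply Lemma 3.4 to $b$, and define

$$z_j(T)=\mu(T\cap R_j)-r_j\mu(T),\qquad H_i(T)=\frac1{16}\sum_{j\le n}\xi_{ij}z_j(T),\qquad\phi(\tau)=\tau\omega(\tau)-\kappa\tau. \tag{5.15}$$

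The sets $R_j$ are disjoint, so the $H_i$ satisfy the bounds of Step 2. Also $H_i(\emptyset)=H_i(X)=0$. Since $1/8+\kappa+1/2\le1$, the function $F_0$ has the form (4.3).

We claim that the feasible element $S^*=(\emptyset,\emptyset)$ is optimal. Let $S$ be feasible and put $\tau=\mu(S_1)$.

Suppose first that $\tau\le1/(4q)$. For each $j$, either $\mu(S_1\cap R_j)=0$ or

$$\mu(S_1\cap R_j)\ge\frac{b_j}{2q}\ge2\tau r_j. \tag{5.16}$$

In both cases $|z_j(S_1)|\ge\tau r_j\ge\tau b_j/2$. By (3.9), $\max_iH_i(S_1)\ge\kappa\tau$, and (5.12) gives $F_0(S)\ge0$.

If $\tau>1/(4q)$, the concavity of $\omega$ gives $\omega(\tau)\ge\omega(1/q)/4\ge\kappa$, so $\phi(\tau)\ge0$. Inequality (3.9) with $t=0$ gives $\max_iH_i(S_1)\ge0$. Again $F_0(S)\ge0=F_0(S^*)$, and the claim follows.

Now take $S_1=X$, and let $S_2$ equal $X$ with probability $\kappa$ and $\emptyset$ otherwise. Then $\mathbb EG_i(S)=-\kappa/2$ for $i=0,\dots,s$. Averaging (5.3) gives $\varepsilon^*\ge\kappa/2$.

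**Step 5.** If $a_1=0$, then $E(\mu,s,\omega)=0$, and Step 3 suffices. Otherwise $N_s(a^{(q)})\ge a_1>0$ for all $q$. Hence there is a least $q$ with $N_s(a^{(q)})\ge\omega(1/q)$, and

$$E(\mu,s,\omega)\le2N_s(a^{(q)}). \tag{5.17}$$

If $q=1$, Step 3 gives (5.5). Let $q\ge2$. The monotonicity of $a$ implies $a_j^{(q)}\le\frac q{q-1}a_j^{(q-1)}$, and so

$$E(\mu,s,\omega)\le4N_s(a^{(q-1)})<4\,\omega\big(1/(q-1)\big). \tag{5.18}$$

Step 4, applied with $q-1$, gives (5.5). This completes the proof. □

For a bounded number of constraints the answer takes a simpler form.

**Corollary 5.2.** *For every $\mu$, $s$, and $\omega$, the supremum of $\varepsilon^*$ over the problems in Theorem 5.1(1) lies between $c_1$ and $3c_2\sqrt s$ times*

$$\inf_{q=1,2,\dots}\{\omega(1/q)+a_1+\dots+a_q\}. \tag{5.19}$$

**Proof.** Apply (2.5) to the profiles $a^{(q)}$ in (1.2). □

**Example 5.3.** Applying the multiplier rule on $X_0$ alone, as in [5, Corollary 5.5], bounds $\varepsilon^*$ by the total mass of the atoms. Theorem 5.1 decides when this bound can be improved. Let $\omega(t)=t$.

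Suppose first that $\mu$ has exactly $m$ atoms, each of mass $m^{-2}$. For $q\ge m$ we have $N_s(a^{(q)})=1/m$, and for $q<m$ we have $\omega(1/q)>1/m$. Thus $E(\mu,s,\omega)=1/m$ for every $s$. For this measure the total mass of the atoms is the correct order of the worst error, even with one constraint.

Now let $\mu$ be purely atomic, with $a_j=1/(jh_m)$ for $j\le m$, where $h_m=\sum_{j\le m}1/j$ and $m\ge16$. The bound by the total mass is then trivial. The first term of $N_s(a^{(q)})$ equals $h_{\min(q\ell,m)}/h_m$. The second is at most $2/h_m$, because $a_j^{(q)}\le1/((j-1)h_m)$ for $j\ge2$. It follows that

$$E(\mu,s,\omega)\asymp\frac{\ln\ln m}{\ln m}\qquad\text{for all }1\le s\le m. \tag{5.20}$$

The upper estimate comes from $q=\lceil\ln m\rceil$. For the lower estimate, use the term $1/q$ when $q\le\sqrt{\ln m}$, and the first term of $N_s(a^{(q)})$ otherwise. On this space the worst error has the same order for $m$ constraints as for one.

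**References**

[1] P. C. Allaart, *Bounds on the non-convexity of ranges of vector measures with atoms*, Advances in Stochastic Inequalities, Contemp. Math., vol. 234, American Mathematical Society, Providence, 1999.

[2] G. Ambrus and R. Bozzai, *Colorful vector balancing*, arXiv:2302.10865, 2023.

[3] J.-P. Aubin and I. Ekeland, *Estimates of the duality gap in nonconvex optimization*, Math. Oper. Res. **1** (1976), 225–245.

[4] H. W. Corley, *Optimization theory for n-set functions*, J. Math. Anal. Appl. **127** (1987), no. 1, 193–205.

[5] S. Dorosiewicz, *Optimization problems for set functions*, Int. J. Math. Math. Sci. **26** (2001), no. 6, 371–383.

[6] J. Elton and T. P. Hill, *A generalization of Lyapounov's convexity theorem to measures with atoms*, Proc. Amer. Math. Soc. **99** (1987), no. 2, 297–304.

[7] S. Guo, E. X. Fang, and J. Lu, *Vector balancing via directional total variation*, arXiv:2609.11189, 2026.

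[8] P. R. Halmos, *The range of a vector measure*, Bull. Amer. Math. Soc. **54** (1948), 416–421.

[9] A. Levy, H. Ramadas, and T. Rothvoss, *Deterministic discrepancy minimization via the multiplicative weight update method*, Integer Programming and Combinatorial Optimization (IPCO 2017), Springer, 2017, pp. 380–391.

[10] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, *Smallest singular value of random matrices and geometry of random polytopes*, Adv. Math. **195** (2005), 491–523.

[11] L. Lovász, J. Spencer, and K. Vesztergombi, *Discrepancy of set-systems and matrices*, European J. Combin. **7** (1986), 151–160.

[12] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput. **44** (2015), 1573–1582.

[13] J. Matoušek, *Lectures on Discrete Geometry*, Graduate Texts in Mathematics, vol. 212, Springer, New York, 2002.

[14] S. Mendelson, *On the geometry of random polytopes*, Geometric Aspects of Functional Analysis, Lecture Notes in Math., vol. 2266, Springer, 2020.

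[15] S. J. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc. **109** (1990), 517–522.

[16] B. S. Mordukhovich and I. Shvartsman, *The approximate maximum principle in constrained optimal control*, SIAM J. Control Optim. **43** (2004), 1037–1062.

[17] R. J. T. Morris, *Optimal constrained selection of a measurable subset*, J. Math. Anal. Appl. **70** (1979), no. 2, 546–562.

[18] V. Reis and T. Rothvoss, *Approximate Carathéodory bounds via discrepancy theory*, arXiv:2207.03614, 2022.

[19] J. Spencer, *Six standard deviations suffice*, Trans. Amer. Math. Soc. **289** (1985), 679–706.

[20] R. M. Starr, *Quasi-equilibria in markets with non-convex preferences*, Econometrica **37** (1969), 25–38.
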